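# The Memory Price of Unknown Smoothness in Streaming Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-parametric regression from a stream of $n$ observations, by an estimator that may enlarge its memory as it reads the data. Smoother functions can be learned with less memory, but existing memory-optimal estimators are tuned to a given smoothness. We ask whether one estimator can be rate optimal on rough functions while staying small on smooth ones. First, we show that in general it cannot. Under the sup norm, a one-pass estimator that is rate optimal for $\beta$-Hölder functions on $[0,1]^d$ needs about $n^{d/(2\beta+d)}$ bits even when the regression function is zero. Under $L_p$ loss, a polynomial price of this kind appears exactly when $p>2+d/\beta$. For functions of bounded variation it appears already under squared loss. We then determine the whole trade-off. For every $L_p$ loss, every number of passes, and every assignment of memory budgets to a scale of Besov classes of bounded functions, we identify the optimal risk up to logarithmic factors. One estimator attains this risk on all the classes at once, without knowing the covariate density. If the regression function is self-similar, the same estimator pays no polynomial price for not knowing its smoothness.

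## 1 Introduction

Non-parametric regression is the basic model of learning a function whose form is not specified in advance. In its classical theory the attainable error is determined by the smoothness of the regression function. This smoothness need not be known, since one estimator can be nearly optimal over a whole scale of classes (Lepski 1991; Donoho et al. 1995). These conclusions concern estimators that can store their data. When the observations form a stream that is too long to store, memory becomes a second resource.

Smoothness governs this resource too. In one dimension, about $n^{1/(2\beta+1)}$ units of memory are necessary and sufficient to estimate a function of smoothness $\beta$ at the minimax rate in one pass (Zhang and Simon 2022; Quan and Lin 2024). Thus a Lipschitz function calls for about $n^{1/3}$ units, and a twice differentiable one for about $n^{1/5}$.

To see the difficulty when $\beta$ is unknown, consider a platform that learns a conversion probability as a function of a user score. Divide the range of scores into $K$ cells, and suppose that the platform maintains $S<K$ counters. If the function fluctuates in many cells, then watching a few random cells reveals this, and the platform can allocate more memory. If instead the function is flat except for a bump in one cell, the platform has to look for that cell. Watching the cells in turn gives each of them about $nS/K^2$ observations, against $n/K$ offline. A bump that an offline estimator would recover can therefore go unnoticed, and the platform never learns that it needs more memory.

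The usual way to adapt on a stream is to run one estimator for each candidate smoothness, and then to select among them or combine them. This adapts the error, but it always uses the memory of the roughest candidate. The question we settle is how much of that memory is necessary.

### 1.1 Main Contributions

*(1) Modeling.* We let memory depend on the data, and describe the designer's requirement by a *budget*, which assigns a number of bits to each smoothness level. The formulation covers all $L_p$ losses, Hölder and Besov classes, several passes, and an unknown covariate density.

*(2) Impossibility of costless adaptation.* We show that using little memory at a *single* regression function limits the accuracy on an entire class. The resulting price can be polynomial in $n$. For $\beta$-Hölder functions and one pass it arises if and only if $p>2+d/\beta$. For $p=\infty$ it equals the full memory needed for the rough class.

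*(3) The optimal trade-off and estimator design.* We give an estimator that respects any prescribed budget and matches our lower bound on all classes simultaneously, both up to logarithmic factors. A constant budget yields the memory–sample trade-off for a known Besov class. Even in that case, the memory needed can be polynomially larger than the description of the answer.

*(4) Adaptation to self-similar functions.* On self-similar functions the same estimator performs as if it knew the smoothness. We also show that self-similarity does not make the problem with known smoothness any easier.

### 1.2 Related Literature

**Non-parametric Estimation on Streams.** Zhang and Simon (2022) and Quan and Lin (2024) give one-pass estimators with nearly minimal memory for a given smoothness. Gu and Lafferty (2012) and Zhang and Lei (2023) address unknown smoothness by combining or selecting among candidate estimators. To our knowledge, earlier work gives no lower bound on the memory cost of adaptation, and no memory–sample trade-off for spatially inhomogeneous classes.

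**Adaptation under Communication Constraints.** The closest work is Szabó and van Zanten (2022), in which each machine sends a message based on its own data. They show that adaptation with minimal communication is impossible under the sup norm, possible in a restricted range under $L_2$ loss, and possible under self-similarity. Cai and Wei (2022) determine the communication cost of adaptation under $L_2$ loss. These lower bounds do not apply to streams, where the treatment of an observation may depend on the earlier ones. The exponent $\alpha$ in (2.2) also occurs in non-adaptive density estimation under local privacy (Butucea et al. 2020) and under per-sample communication limits (Acharya et al. 2021).

**Learning with Limited Memory.** Lower bounds for finding one informative coordinate among many are due to Shamir (2014), Steinhardt and Duchi (2015), Braverman et al. (2016), and Dagan and Shamir (2018). Our Lemma A.1 is an inequality of this family, combined with the reduction from streaming to communication of Alon et al. (1999). We include a short proof of the form we need. Estimating the sizes of level sets by subsampling is a standard streaming technique (Indyk and Woodruff 2005).

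**Self-Similarity and Adaptive Methods.** Hiding a rough perturbation near a smooth function rules out adaptive confidence intervals (Low 1997) and adaptive bandit policies (Locatelli and Carpentier 2018; Gur et al. 2022). Picard and Tribouley (2000) and Giné and Nickl (2010) use self-similarity to restore adaptation. We use two techniques of Gur et al. (2022). One is to estimate the exponent at a polynomially coarse resolution and pass it to a non-adaptive procedure. The other is to make hard instances self-similar by planting a rough function away from the perturbations. Thresholding differences of local least-squares fits follows Binev et al. (2007).

## 2 Problem Formulation

**Observations.** The pairs $(X_i,Y_i)$, $i\le n$, are drawn independently from a law $P$ on $[0,1]^d\times[-1,1]$. The regression function is $f(x)=\mathbb E[Y\mid X=x]$.

**Admissible Estimators.** Fix a number of passes $1\le\ell\le n$. The *tape* is the sample repeated $\ell$ times, and has length $N=\ell n$. An estimator keeps a finite bit string, initially empty, and updates it by
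$$W_t=U_t(W_{t-1},\ t\text{-th item},\ \omega).$$
It outputs $\hat f=U(W_N,\omega)$. The maps are measurable and otherwise arbitrary, and $\omega$ is a random seed independent of the data. The memory used is $\mathrm{Mem}=\max_t|W_t|$.

**Performance.** Fix $p\in[1,\infty]$. The risk is $\mathbb E\|\hat f-f\|_p$, where norms are taken with respect to Lebesgue measure.

### 2.1 Model Assumptions

**Assumption 1 (Covariate distribution).** The density of $X$, which is unknown, takes values in $[1/A,A]$.

We measure smoothness per dimension, so that the usual exponent is $\beta=ds$. Fix $q\in[1,\infty]$, a range $0<\underline s\le\bar s$, and an integer $r>d\bar s$. Let $\Delta_h^rf$ be the $r$-th difference of $f$ with step $h$, defined at those $x$ for which $x$ and $x+rh$ lie in the unit cube. Put
$$|f|_s=\sup_{0<\|h\|_\infty\le1}\|h\|_\infty^{-ds}\,\|\Delta^r_hf\|_q .$$

**Assumption 2 (Smoothness).** We have $|f|_s\le L$ for some $s\in[\underline s,\bar s]$. Here $\underline s\ge1/q$, with strict inequality if $p=\infty$.

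This defines a ball in the Besov space $B^{ds}_{q,\infty}$. For $q=\infty$ it is a Hölder–Zygmund ball. For $d=q=s=1$ it contains a ball of functions of bounded variation.

**Definition 2.1 (Class of problems).** $\mathcal P(s)$ is the set of laws that satisfy both assumptions with exponent $s$. The largest risk of an estimator over $\mathcal P(s)$ is denoted by $\mathcal R(s)$.

The classes shrink as $s$ grows. Throughout, $n$ is sufficiently large. Constants $c,C>0$ depend only on the fixed model parameters, and not on $n$, $\ell$, $s$ or the budget. The symbols $\lesssim$ and $\gtrsim$ hide powers of $\log n$.

Let $K_j=2^{jd}$ be the number of dyadic cubes of level $j$. Let $V_j$ consist of the functions that, on each such cube, are polynomials of degree less than $r$ in each variable. We use the following standard consequence of Whitney's inequality (DeVore and Popov 1988):
$$e_j(f):=\inf_{g\in V_j}\|f-g\|_q\le C|f|_s\,K_j^{-s}.\tag{2.1}$$

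### 2.2 The Offline Benchmark

Write $v=s-1/q\ge0$, and define
$$\zeta(s)=\min\Big\{\frac{s}{2s+1},\ \frac{v+1/p}{2v+1}\Big\},\qquad \alpha(s)=\frac{v+1/p}{2v+2}.\tag{2.2}$$
Both exponents are non-decreasing in $s$. (For $p<2$ the first term always attains the minimum.) Up to logarithms, $n^{-\zeta(s)}$ is the classical minimax rate without memory constraints (Donoho et al. 1995). We call an estimator *rate optimal* on $\mathcal P(s)$ if $\mathcal R(s)\lesssim n^{-\zeta(s)}$.

### 2.3 Memory Budgets

**Definition 2.2 (Budgets).** A budget is a non-increasing function $M:[\underline s,\bar s]\to[1,n]$. Its smallest value is $S=M(\bar s)$. An estimator *respects* $M$ if $P(\mathrm{Mem}\le M(s))\ge0.9$ for all $s$ and all $P\in\mathcal P(s)$.

**Definition 2.3 (Costless budgets).** A budget, viewed as a sequence in $n$, is *costless* if some estimator respects it up to a power of $\log n$ and is rate optimal on every $\mathcal P(s)$.

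## 3 Impossibility of Costless Adaptation in Memory

The optimal risk under a budget $M$ turns out to be
$$\rho(s)=n^{-\zeta(s)}\;+\;\sup_{\sigma\in[s,\bar s]}M(\sigma)^{-\sigma}\;+\;(NS)^{-\alpha(s)}.\tag{3.1}$$
The first term is statistical, and the second is the cost of writing down the answer. The third is the cost of finding where the function is rough. It depends on the *smallest* value of the budget, however much memory is allowed on $\mathcal P(s)$ itself.

Let $P_f$ be the law under which $X$ is uniform and $Y\in\{-1,1\}$ has conditional mean $f(X)$. Call $f_0$ *interior at $s$* if $\|f_0\|_\infty\le1/2$ and $|f_0|_s\le L/2$.

**Theorem 3.1 (The price of adaptation).** *Let $s\in[\underline s,\bar s]$.*

1. *Every estimator that respects $M$ satisfies $\mathcal R(s)\ge c\rho(s)/\log n$.*
2. *Let $m\ge1$. If $P_{f_0}(\mathrm{Mem}\le m)\ge0.9$ for even one function $f_0$ that is interior at $s$, then $\mathcal R(s)\ge c(Nm)^{-\alpha(s)}/\log n$.*

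By Part 2, rate optimality on $\mathcal P(s)$ requires about $n^{\zeta(s)/\alpha(s)}/N$ bits at *every* interior function. The following examples take $\ell=1$. Their exponents are sharp, by Theorem 5.1.

**Example 1 (Hölder functions).** Let $q=\infty$ and $\beta=ds$. Rate optimality on $\beta$-Hölder functions requires $S\gtrsim n^{\kappa}$, where
$$\kappa=\frac{d\,(p\beta-2\beta-d)}{(2\beta+d)(p\beta+d)}.$$
This exponent is positive if and only if $p>2+d/\beta$. For $p=\infty$ it equals $d/(2\beta+d)$, so no polynomial saving is possible on smoother functions. For instance, let $d=1$ and $p=\infty$. An estimator that uses $n^{1/5}$ bits on twice differentiable functions has risk $\gtrsim n^{-3/10}$ on Lipschitz functions, where the minimax rate is $n^{-1/3}$.

**Example 2 (Bounded variation).** Let $d=q=s=1$ and $p=2$, so that $\zeta=1/3$ and $\alpha=1/4$. Rate optimality requires about $n^{1/3}$ bits even when $f=0$. The test functions in the proof have bounded variation, so the conclusion holds for that class as well.

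**Example 3 (Known smoothness).** Let $d=1$, $\underline s=\bar s=1$, $q=2$ and $p=\infty$. With $m$ bits, the optimal risk is about $n^{-1/4}+m^{-1}+(nm)^{-1/6}$. A rate-optimal answer can be written in about $n^{1/4}$ bits, but computing it in one pass takes about $n^{1/2}$.

### 3.1 Key Ideas in the Proof of Theorem 3.1

Add to $f_0$ a bump of height $a\approx K^{-v}$ in one of $K$ cubes. An accurate estimator must react to the bump, either by reporting it or by exceeding $m$ bits. Both reactions can be observed on a copy of the estimator that stops at $m$ bits. It therefore suffices to show that $m$ bits cannot *detect* the bump.

Cut the sample into batches of $K$ observations, so that each cube receives only a few observations per batch. The states passed between batches contain about $mN/K$ bits in total, and these must serve all $K$ cubes. Each bit about a given cube contributes about $a^2$ to the divergence between $f_0$ and the corresponding alternative. Detection thus requires $a^2mN/K^2\gtrsim1$. Choosing $K^{2v+2}\approx Nm$ gives the third term of (3.1). All proofs appear in the appendices.

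## 4 Self-Similar Regression Functions

### 4.1 The Self-Similarity Condition

The hard functions above look smooth at every resolution coarser than the bump. The following condition requires roughness to show at all resolutions. It is the $L_q$ form of the conditions of Giné and Nickl (2010) and Gur et al. (2022).

**Definition 4.1 (Self-similar functions).** Fix $b>0$ and $j_0\ge0$. The class $\mathcal P^{\rm ss}(s)$ consists of the laws in $\mathcal P(s)$ for which $e_j(f)\ge bK_j^{-s}$ for all $j\ge j_0$.

### 4.2 Minimax Complexity with Self-Similar Functions

For a known $s$ and $m$ bits, the rate (3.1) becomes
$$\rho^*(s,m)=n^{-\zeta(s)}+m^{-s}+(Nm)^{-\alpha(s)}.$$

**Theorem 4.2 (Self-similarity does not help when smoothness is known).** *Let $b$ be sufficiently small and let $m\ge1$. Suppose that $P(\mathrm{Mem}\le m)\ge0.9$ for all $P\in\mathcal P^{\rm ss}(s)$. Then the largest risk over $\mathcal P^{\rm ss}(s)$ is at least $c\rho^*(s,m)/\log n$.*

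## 5 Optimal Adaptation

We first state the guarantees of our estimator, which we call *Survey and Extract*, and then describe it in §5.2. It does not use $p$, $L$, $A$, $b$ or $j_0$.

### 5.1 Performance under an Arbitrary Budget

**Theorem 5.1 (Optimal trade-off).** *For every budget $M$, Algorithm 1 has the following property. For all $s\in[\underline s,\bar s]$ and all $P\in\mathcal P(s)$,*
$$P\big(\mathrm{Mem}\le CM(s)\log^4n\big)\ge1-n^{-1/2},\qquad \mathbb E\|\hat f-f\|_p\le C\rho(s)\log^3n .$$

If $S\ge C\log^4n$, then running the algorithm with $M/(C\log^4n)$ respects $M$ exactly and still has risk $\lesssim\rho(s)$. Thus Theorems 3.1 and 5.1 match on all classes simultaneously. Comparing the terms of (3.1), and recalling that $\zeta$ is monotone, gives the following characterization.

**Corollary 5.2 (Costless budgets).** *A budget is costless if and only if, for all $s\in[\underline s,\bar s]$,*
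$$M(s)\gtrsim n^{\zeta(s)/s}\qquad\text{and}\qquad \ell\,M(\bar s)\gtrsim n^{\zeta(s)/\alpha(s)-1}.$$

On self-similar functions, the smallest value of the budget no longer matters.

**Theorem 5.3 (No price under self-similarity).** *Suppose that, for some constant $\gamma$, we have $M(\sigma)\ge n^{-\gamma(\sigma-s)}M(s)$ whenever $\sigma\ge s$. Then, for all $s$ and all $P\in\mathcal P^{\rm ss}(s)$, Algorithm 1 has risk $\lesssim\rho^*(s,M(s))$.*

For example, take $q=\infty$ and $M(s)=n^{1/(2s+1)}$. On self-similar Hölder functions, one pass then attains both the minimax rate and the minimal memory, for every $p$.

### 5.2 The Survey-and-Extract Estimator

**Details.** For a dyadic cube $Q$, let $\Gamma_Q$ be the least-squares projection onto our polynomials under the law of $X$ restricted to $Q$. Let $Q^+$ be the parent of $Q$. The *detail* of $f$ on $Q$ and its *height* are
$$\delta_Q=(\Gamma_Qf-\Gamma_{Q^+}f)\mathbf 1_Q,\qquad a_Q=\|\delta_Q\|_\infty .$$
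At level $0$ the parent term is omitted. The function $f$ is the sum of its details (Lemma B.1).

**Probes.** Put $\lambda=\log n$. A *probe* of a cube $Q$ of level $j$ reads $T\le n$ consecutive items of the tape, which are distinct observations. It returns the difference $\tilde\delta_Q$ between the empirical least-squares fits on $Q$ and on $Q^+$, restricted to $Q$. It returns zero if $T<K_j\lambda^{3/2}$ or if a fit is not unique. A probe stores only the sums in the normal equations, with each summand rounded to a multiple of $n^{-2}$. Its output coefficients are rounded in the same way. We call the probe *accurate* if
$$\|\tilde\delta_Q-\delta_Q\|_\infty\le\lambda\sqrt{K_j/T}.$$

**Sweeps.** Let $N'=\lfloor N/2\rfloor$. A *sweep with $w\le N'$ slots* cuts a stretch of $N'$ items into $w$ consecutive slots of length $\lfloor N'/w\rfloor$. In each slot it runs some probes on the first $T_w=\min\{n,\lfloor N'/w\rfloor\}$ items, and then reuses their memory. On a level with $K$ cubes, the error of an accurate probe is at most $\varepsilon(K,w)=\lambda\sqrt{K/T_w}$. Since $\lfloor N'/w\rfloor\ge N/(6w)$,
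$$\varepsilon(K,w)^2\le\lambda^2\max\{K/n,\ 6Kw/N\}.\tag{5.1}$$

---

**Algorithm 1: Survey and Extract**

**Input:** $n,\ell,r,q$ and a budget $M$. Put $B=\lceil\lambda S\rceil$. Only levels with $K_j\le n/2$ are used.

1. **Survey** (first $N'$ items). Do the following in parallel, for every level $j$ and every threshold $\tau\in\{\lambda,\lambda/2,\lambda/4,\dots\}$ with $\tau\ge2\varepsilon(K_j,1)$.
   - Let $w\le N'$ be the largest integer with $\varepsilon(K_j,w)\le\tau/2$.
   - Run a sweep with $w$ slots. In each slot, probe $B$ cubes of level $j$, drawn independently and uniformly.
   - Count the number $Z$ of probes with $\|\tilde\delta_Q\|_\infty\ge\tau$, and set $\hat u_{j,\tau}=(Z-\lambda)_+/(2wB)$.
2. **Estimate the smoothness.** Say that $\sigma$ *passes* if $\tau\,\hat u_{j,\tau}^{1/q}\le\lambda K_j^{-\sigma}$ whenever $\hat u_{j,\tau}>0$. Let $\hat s$ be the largest $\sigma\in[\underline s,\bar s]$ that passes, or $\underline s$ if none does. Set $m=\lceil M(\hat s)\rceil$.
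3. **Extract** (next $N'$ items). In parallel for every level $j$, run a sweep with $w=\lceil K_j/m\rceil$ slots. Probe each cube once, in a fixed order, with at most $m$ cubes per slot. Among the outputs of sup norm greater than $2\varepsilon(K_j,w)$, keep the $m$ largest seen so far.
4. **Output** the sum of the kept polynomial pieces, clipped to $[-1,1]$.

---

The survey spends little time on each cube when it looks for tall details, and so it can inspect many cubes. It need not find the true smoothness, and $\hat s$ may be much larger than $s$. What it guarantees is that any roughness it misses is either faint or rare.

To state this, sort the heights on a level with $K\le n/2$ cubes as $a_{(1)}\ge\dots\ge a_{(K)}$. The *layers* of $f$ are the triples
$$(K,u,z)=\big(K,\ i/K,\ a_{(i)}/(80\lambda)\big),\qquad 1\le i\le K.$$
Given $\sigma$ and $D$, we say that a layer is *faint*, *rare* or *smooth* if, respectively,
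$$z^2\le K/n,\qquad z^2u\le K/D,\qquad zu^{1/q}\le K^{-\sigma}.\tag{5.2}$$

**Proposition 5.4 (Outcome of the survey).** *Let $P\in\mathcal P(s)$. With probability at least $1-n^{-1/2}$, all probes are accurate, $\hat s\ge s$, and every layer is faint, rare or smooth for $\sigma=\hat s$ and $D=NS$.*

**Proposition 5.5 (Error of the extraction).** *Let $P\in\mathcal P(s)$, $\sigma\in[s,\bar s]$ and $D\ge n$. Suppose that all probes are accurate and that every layer is faint, rare or smooth. Then*
$$\|\hat f-f\|_p\le C\log^3n\,\Big(n^{-\zeta(s)}+D^{-\alpha(s)}+m^{-\sigma}+(Nm)^{-\alpha(s)}\Big).$$

### 5.3 Adaptation to Both Besov Indices

When $q$ is also unknown the classes are no longer nested, and their budgets interact in pairs. Let $\Theta$ be a finite set of pairs $\theta=(s,q)$, each satisfying the conditions of §2.1. A budget is now any map $M:\Theta\to[1,n]$, and $S$ is its minimum.

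Let $\Lambda(\theta)$ be the set of triples $(K,u,z)$ such that $K=K_j$ for some $j$, $uK\in\{1,\dots,K\}$, and $0\le zu^{1/q}\le K^{-s}$. Define
$$H(\theta,\theta')=\sup\Big\{zu^{1/p}:\ (K,u,z)\in\Lambda(\theta)\cap\Lambda(\theta'),\ \text{and } uK\ge M(\theta')\text{ or }z^2\le\frac{K^2}{NM(\theta')}\Big\}.$$

**Theorem 5.6 (Unknown $s$ and $q$).** *Modify Step 2 so that it selects, among the pairs that pass, one with the smallest budget. Then Theorem 5.1 and Part 1 of Theorem 3.1 hold for all $\theta\in\Theta$, with*
$$\rho(\theta)=n^{-\zeta(\theta)}+(NS)^{-\alpha(\theta)}+\max_{\theta'\in\Theta}H(\theta,\theta').$$

## 6 Concluding Remarks

**Summary and Implications.** Adapting to smoothness is nearly free in samples, but it can be polynomially expensive in memory. Allocating memory on demand does not remove this cost, because recognizing the demand itself takes memory. Formula (3.1) gives the cost for every budget. It shows that passes can replace the memory needed to find roughness, though not the memory needed to record the answer. Self-similarity removes the cost by exposing roughness at resolutions that are cheap to inspect.

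**Avenues for Future Research.** Our bounds match only up to powers of $\log n$, and the exact logarithmic factors remain open. It would also be useful to treat covariates that lie near an unknown low-dimensional set. In that case the estimator must locate the occupied cubes before it can survey them.

## Appendix A. Proofs of the lower bounds

### A.1 Preliminaries

If $Z$ is binomial with mean $\mu$, Markov's inequality for $e^{\pm Z}$ gives
$$\mathbb P(Z\ge2\mu+x)\le e^{-x},\qquad \mathbb P(Z\le\mu/2-x)\le e^{-x}.\tag{A.1}$$
We also use the inequalities of Pinsker and Fano, and the Varshamov–Gilbert bound (Tsybakov 2009, Chapter 2). The last states that a set of size $k\ge8$ has at least $2^{k/8}$ subsets whose pairwise symmetric differences have size at least $k/8$.

If $|f|,|f'|\le3/4$, then bounding relative entropy by the chi-squared divergence gives
$$\mathrm{KL}(P_f,P_{f'})\le3\|f-f'\|_2^2.\tag{A.2}$$

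Fix a nonzero smooth function $0\le\phi\le1$ with compact support in $(0,1)^d$, and let $\phi_Q$ be its rescaling to the cube $Q$. We place bumps only in the *right half* $\{x_1\ge1/2\}$. Suppose that $g$ is a sum of bumps $\pm a\phi_Q$ over $uK\ge1$ distinct cubes of level $j$, where $K=K_j$. Bounding $\Delta_h^rg$ either by $g$ or by its derivatives of order $r$ gives
$$\|\Delta_h^rg\|_q\le Cau^{1/q}\min\{1,(2^j\|h\|_\infty)^r\}.\tag{A.3}$$
Since $ds<r$ and the supports are disjoint,
$$|g|_s\le Cau^{1/q}K^s,\qquad\|g\|_p=au^{1/p}\|\phi\|_p.\tag{A.4}$$

Given an estimator and $m\ge1$, stop it as soon as its state exceeds $m$ bits, and replace that state and all later ones by a symbol $\bot$. Let $\mathcal L_f$ be the joint law of the seed and the final state when the data follow $P_f$.

**Lemma A.1 (Detecting one bump).** *Let $2\le K=K_j\le n$, $\|f\|_\infty\le1/2$ and $0<a\le1/(40\log n)$. Averaging over the $K/2$ cubes of level $j$ in the right half,*
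$$\frac2K\sum_Q\mathrm{TV}(\mathcal L_f,\mathcal L_{f+a\phi_Q})\le\frac1{n^2}+50\,a\log n\,\frac{\sqrt{Nm}}{K}.$$

*Proof.* **Step 1 (Batches).** Cut the sample into $\lceil n/K\rceil\le2n/K$ consecutive batches of at most $K$ observations. There are at most $n$ pairs of a batch and a cube in the right half. By (A.1), with probability at least $1-n^{-2}$ no batch has more than $5\log n$ covariates in any of these cubes.

The covariates and the seed have the same law under all the hypotheses. It therefore suffices to condition on them, assume the event above, and bound the average total variation by the second term. Below, $\mathbb P$ and $\mathbb E$ refer to the conditional law under $f$, and $\mathbb P_Q$ to the conditional law under $f+a\phi_Q$.

Let $Y_{kQ}$ be the vector of labels in batch $k$ whose covariates lie in $Q$. These vectors are independent. The likelihood ratio of batch $k$ is
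$$R_{kQ}=\prod_{i\in\text{batch }k,\ X_i\in Q}\Big(1+\frac{aY_i\phi_Q(X_i)}{1+Y_if(X_i)}\Big).$$
It is a function of $Y_{kQ}$ with mean one. Each factor is within $2a$ of one, so
$$|R_{kQ}-1|\le\eta:=20a\log n\le1/2.$$

**Step 2 (Factorization).** Let $\Pi$ list the states at the end of every batch in every pass. Each entry takes at most $2^{m+1}$ values. Hence the entropy of $\Pi$, in nats, is at most $(m+1)(\log2)\,2N/K\le3mN/K$.

The event $\{\Pi=\pi\}$ says that each batch, in each pass, takes the recorded incoming state to the recorded outgoing state. It is therefore a product set across batches, and the batches remain independent given $\Pi$. Writing $\mu_{kQ}(\pi)=\mathbb E[R_{kQ}-1\mid\Pi=\pi]$, we obtain
$$\frac{\mathbb P_Q(\Pi=\pi)}{\mathbb P(\Pi=\pi)}=\prod_k\big(1+\mu_{kQ}(\pi)\big).$$
We have $\mathbb E\mu_{kQ}(\Pi)=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Thus the laws of $\Pi$ satisfy
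$$\mathrm{KL}(\mathbb P^\Pi,\mathbb P_Q^\Pi)\le\sum_k\mathbb E\,\mu_{kQ}(\Pi)^2 .$$

**Step 3 (Sharing information among cubes).** The quantity $|\mu_{kQ}(\pi)|$ is at most $2\eta$ times the total variation between the law of $Y_{kQ}$ given $\Pi=\pi$ and its unconditional law. Pinsker's inequality gives $\mathbb E\mu_{kQ}(\Pi)^2\le2\eta^2I(Y_{kQ};\Pi)$. By independence, $\sum_{k,Q}I(Y_{kQ};\Pi)$ is at most the entropy of $\Pi$. Therefore
$$\frac2K\sum_Q\mathrm{KL}(\mathbb P^\Pi,\mathbb P_Q^\Pi)\le\frac{12\eta^2mN}{K^2}.$$
The final state is part of $\Pi$. The inequalities of Pinsker and Jensen finish the proof, since $20\sqrt6<50$. ∎

### A.2 Proof of Theorem 3.1

Fix $f_0$ that is interior at $s$. Let $\mathcal N$ be the set of laws $P_{f_0+g}\in\mathcal P(s)$ with $g$ supported in the right half, and let $\mathcal R_0$ be the largest risk over $\mathcal N$. The phrase "take $K\approx x$" means that $K$ is the smallest $K_j\ge x$ with $j\ge1$. The constant $c_0$ is small enough that, by (A.4), all the laws below belong to $\mathcal N$ and have regression functions bounded by $3/4$.

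**Step 1 (The statistical term).** We claim that $\mathcal R_0\ge cn^{-\zeta(s)}$.

First take $K\approx n^{1/(2v+1)}$ and one bump of height $c_0K^{-v}$. By (A.2), the divergence between the samples with and without the bump is at most $3c_0^2$. The two functions are $cK^{-v-1/p}$ apart. Pinsker's inequality gives $\mathcal R_0\ge cn^{-(v+1/p)/(2v+1)}$.

Next, for $K\ge16$, apply the Varshamov–Gilbert bound to bumps of height $c_0K^{-s}$ in the right half. This gives at least $2^{K/16}$ functions with pairwise distances at least $2\varrho$, where $\varrho=cK^{-s}$. For $K\approx n^{1/(2s+1)}$, the pairwise divergences of the samples are at most $3c_0^2K$. Fano's inequality gives $\mathcal R_0\ge cn^{-s/(2s+1)}$.

**Step 2 (Writing down the answer).** Suppose that $P(\mathrm{Mem}\le m)\ge0.9$ throughout $\mathcal N$. We claim that $\mathcal R_0\ge cm^{-s}$.

Use the second family of Step 1 with $K\approx16(m+3)$, so that it has at least $2^{m+3}$ members. For each seed, final states of at most $m$ bits produce fewer than $2^{m+1}$ outputs. Each output is at distance less than $\varrho$ from at most one member. Hence, for some member, the probability that $\mathrm{Mem}\le m$ and the error is less than $\varrho$ is at most $1/4$. The risk at that member is at least $0.65\varrho$.

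**Step 3 (Finding the bump).** Suppose only that $P_{f_0}(\mathrm{Mem}\le m)\ge0.9$. We claim that $\mathcal R_0\ge c(Nm)^{-\alpha(s)}/\log n$.

Take $K\approx(Nm)^{1/(2v+2)}$. If $K>n$, then $(Nm)^{-\alpha(s)}\le Cn^{-v-1/p}$, and Step 1 proves the claim. Otherwise, let
$$a=\frac{c_0K^{-v}}{\log n},\qquad \varrho=\tfrac12aK^{-1/p}\|\phi\|_p\ge\frac{c\,(Nm)^{-\alpha(s)}}{\log n}.$$
By Lemma A.1, some cube $Q$ satisfies $\mathrm{TV}(\mathcal L_{f_0},\mathcal L_{f_0+a\phi_Q})\le0.1$.

If $P_{f_0}(\|\hat f-f_0\|_p\ge\varrho)\ge0.3$, we are done. If not, the event
$$\{\mathrm{Mem}\le m,\ \|\hat f-f_0\|_p<\varrho\}$$
has probability at least $0.6$ under $f_0$. This event is determined by the seed and the final state of the stopped estimator. It therefore has probability at least $0.5$ under $f_0+a\phi_Q$, where it forces an error of at least $\varrho$.

**Step 4 (Conclusion).** Step 3 is Part 2. For Part 1, take $f_0=0$. Apply Step 1 at $s$. Apply Step 2 at each $\sigma\ge s$ with $m=M(\sigma)$, noting that $\mathcal P(\sigma)\subseteq\mathcal P(s)$. Apply Step 3 at $s$ with $m=S$, which is allowed because $P_0\in\mathcal P(\bar s)$. ∎

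### A.3 Proof of Theorem 4.2

Let $e_j^-$ denote the approximation error in (2.1) computed on the left half only. It suffices to find an interior $f_0$ with $e_j^-(f_0)\ge bK_j^{-s}$ for all $j$. Then $\mathcal N\subseteq\mathcal P^{\rm ss}(s)$, and Steps 1–3 above apply.

Fix a large integer $J$. Let $G_i$ be the sum of $\phi_Q$ over all cubes of level $iJ$ in the left half, and put
$$f_0=c_1\sum_{i\ge1}K_{iJ}^{-s}G_i .$$
Summing (A.3) and using $0<ds<r$ shows that $f_0$ is interior when $c_1$ is small.

The number $c_\phi=e^-_{iJ}(G_i)$ does not depend on $i$ or $J$. It is positive because $\phi$ is not a polynomial. For $k\ge1$ we have $e^-_{iJ}(G_{i+k})\le1$. For $1\le k<i$, Taylor's theorem gives $e^-_{iJ}(G_{i-k})\le C2^{-kJr}$. Since $e_{iJ}^-$ is a seminorm,
$$e^-_{iJ}(f_0)\ge c_1K_{iJ}^{-s}\Big(c_\phi-\sum_{k\ge1}2^{-kJds}-C\sum_{k\ge1}2^{-kJ(r-ds)}\Big)\ge\tfrac12c_1c_\phi K_{iJ}^{-s}$$
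for $J$ large enough. Because $e_j^-$ is non-increasing in $j$, the bound extends to every level with a smaller constant. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Auxiliary lemmas

For $x\in[0,\infty)^K$, let $[x]_p=(K^{-1}\sum_ix_i^p)^{1/p}$, with $[x]_\infty=\max_ix_i$. In terms of the decreasing rearrangement,
$$\max_i\,(i/K)^{1/p}x_{(i)}\le[x]_p\le(1+\log K)\max_i\,(i/K)^{1/p}x_{(i)}.\tag{B.1}$$
The upper bound follows by summing the harmonic series. Let $\mathbf a_j$ be the vector of heights on level $j$. The sum of the details on that level has $L_p$ norm at most $[\mathbf a_j]_p$.

**Lemma B.1 (Details).** *Let $P\in\mathcal P(s)$. Then $a_Q\le C$ and $[\mathbf a_j]_q\le CK_j^{-s}$. Moreover, the sum $f_j\in V_j$ of all details up to level $j$ converges to $f$ in $L_q$.*

*Proof.* Let $Q$ have volume $1/K$. Let $\psi_Q$ be the vector of monomials in the coordinates that map $Q$ onto the unit cube. The coefficient vector of $\Gamma_Qg$ is
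$$\big(K\,\mathbb E[\mathbf 1_Q\psi_Q\psi_Q^\top]\big)^{-1}K\,\mathbb E[\mathbf 1_Q\psi_Q\,g(X)].\tag{B.2}$$
By Assumption 1, the matrix has smallest eigenvalue at least $c$. Hence $\sup_Q|\Gamma_Qg|\le CK\int_Q|g|$. Taking $g=f$ gives $a_Q\le C$, which also settles level $0$.

For $j\ge1$ and $g\in V_{j-1}$, the details of $f$ and $f-g$ on level $j$ coincide. Thus $a_Q\le CK_j\int_{Q^+}|f-g|$. Jensen's inequality gives $[\mathbf a_j]_q\le Ce_{j-1}(f)$. Similarly, $f_j=\Gamma_Qf$ on each cube of level $j$, so $\|f-f_j\|_q\le Ce_j(f)$. Now apply (2.1). ∎

**Lemma B.2 (Probes).** *A probe with a fixed cube and a fixed window is accurate with probability at least $1-n^{-6}$.*

*Proof.* If $T<K\lambda^{3/2}$, the error is $a_Q\le C\le\lambda^{1/4}\le\lambda\sqrt{K/T}$.

Otherwise, consider the empirical versions of the matrix and the vector in (B.2), with $Y$ in place of $g(X)$. Each entry is an average of $T$ independent variables that are bounded by $K$ and have variance at most $AK$. By Bernstein's inequality, with probability at least $1-n^{-6}$ all entries for $Q$ and $Q^+$ are within $C\sqrt{K\lambda/T}$ of their means. This bound absorbs the rounding errors. It is at most $C\lambda^{-1/4}$, so the empirical matrices have smallest eigenvalues at least $c/2$. The error of the probe is therefore at most $C\sqrt{K\lambda/T}\le\lambda\sqrt{K/T}$. ∎

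**Lemma B.3 (Size of a layer).** *Let $\sigma\in[\underline s,\bar s]$, $K\ge1$, $1/K\le u\le1$, $D\ge n$ and $m\ge1$. Suppose that $0\le zu^{1/q}\le K^{-\sigma}$, and put $E=zu^{1/p}$.*

1. *If $z^2\le K/n$, then $E\le n^{-\zeta(\sigma)}$.*
2. *If $z^2u\le K/D$, then $E\le\max\{n^{-\zeta(\sigma)},D^{-\alpha(\sigma)}\}$.*
3. *If $z^2\le K^2/(Nm)$, then $E\le\max\{n^{-\zeta(\sigma)},m^{-\sigma},(Nm)^{-\alpha(\sigma)}\}$.*
4. *If $uK\ge m$, then $E\le m^{-\sigma}$.*

*Proof.* Since $\sigma\ge1/q$, we have $E\le K^{-\sigma}u^{1/p-1/q}\le(uK)^{-\sigma}$. This proves Part 4.

For the other parts, write $u=K^{-x}$ with $x\in[0,1]$, and put $\sigma_x=\sigma-x/q\ge0$. The hypotheses have the form $z^2\le K^y/F$, where $(y,F)$ equals $(1,n)$, $(1+x,D)$ and $(2,Nm)$, respectively. Hence
$$E\le\min\big\{K^{-\sigma_x-x/p},\ K^{y/2-x/p}F^{-1/2}\big\}.$$
The inequality $y/2<x/p$ is possible only in Part 1, and it gives $E\le n^{-1/2}$, which suffices. Otherwise the first bound is non-increasing in $K$ and the second is non-decreasing. They agree when $K^{2\sigma_x+y}=F$, so
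$$E\le F^{-(\sigma_x+x/p)/(2\sigma_x+y)}.$$
The exponent is a ratio of affine functions of $x$ with a positive denominator, and is therefore monotone in $x$. It suffices to evaluate it at $x=0$ and $x=1$.

This proves Parts 1 and 2. In Part 3 the two values are $(Nm)^{-\sigma/(2\sigma+2)}$ and $(Nm)^{-\alpha(\sigma)}$. The first is at most $\max\{n^{-\sigma/(2\sigma+1)},m^{-\sigma}\}$, because $Nm\ge\min\{n^{1/(2\sigma+1)},m\}^{2\sigma+2}$. ∎

### B.2 Proof of Proposition 5.4

**Step 1 (The good event).** The survey makes at most $n^4$ probes, and their cubes are independent of the data. The window of an extraction probe is determined by its cube and by $m\in\{1,\dots,n\}$, which gives at most $n^2$ possibilities. By Lemma B.2, all these probes are accurate with probability at least $1-2n^{-2}$. This argument permits the two stages to reuse observations.

Let $F_j(\tau)$ be the fraction of cubes on level $j$ with $a_Q\ge\tau$. When the probes are accurate, the count $Z$ for the pair $(j,\tau)$ lies between two binomial variables. These count the sampled cubes with $a_Q\ge2\tau$ and with $a_Q\ge\tau/2$. Apply (A.1) with $x=\lambda$ to each of the $O(\log^2n)$ pairs. With total probability at least $1-n^{-1/2}$, all probes are accurate and
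$$\tfrac14F_j(2\tau)-\frac1{wS}\le\hat u_{j,\tau}\le F_j(\tau/2)\quad\text{for all }j,\tau.\tag{B.3}$$
We work on this event.

**Step 2 (The true exponent passes).** If $\hat u_{j,\tau}>0$, then (B.3), (B.1) and Lemma B.1 give
$$\tau\hat u_{j,\tau}^{1/q}\le2[\mathbf a_j]_q\le\lambda K_j^{-s}.$$
Thus $s$ passes. It follows that $\hat s\ge s$ and that $\hat s$ passes.

**Step 3 (Classifying a layer).** Fix a layer on level $j$ with $a=a_{(i)}>0$ and $u=i/K$. Since $a\le\lambda$, there is $\tau\in\{\lambda,\lambda/2,\dots\}$ with $a/4<\tau\le a/2$.

If $\tau<2\varepsilon(K,1)$, then (5.1) gives $a^2\le384\lambda^2K/n$, and the layer is faint. Otherwise the survey uses the threshold $\tau$, with some number $w$ of slots, and $F_j(2\tau)\ge u$. There are three cases.

- Suppose $u\ge8/(wS)$. Then $\hat u_{j,\tau}\ge u/8$ by (B.3). Since $\hat s$ passes, $au^{1/q}\le32\lambda K^{-\hat s}$, and the layer is smooth.
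- Suppose $u<8/(wS)$ and $w=N'$. Then $a^2u\le24\lambda^2/(NS)$, and the layer is rare.
- Suppose $u<8/(wS)$ and $w<N'$. Maximality of $w$ gives $a<8\varepsilon(K,w+1)$. By (5.1), either $a^2\le64\lambda^2K/n$ or $a^2\le768\lambda^2Kw/N$. In the first case the layer is faint. In the second, $a^2u\le6144\lambda^2K/(NS)$, and the layer is rare because $6144<80^2$. ∎

### B.3 Proof of Proposition 5.5

**Step 1 (Omitted levels).** If $p\le q$, then $[\mathbf a_j]_p\le[\mathbf a_j]_q$. If $p>q$, then $[\mathbf a_j]_p\le K_j^{1/q-1/p}[\mathbf a_j]_q$. By Lemma B.1, the levels with $K_j>n/2$ contribute at most
$$C\sum_{K_j>n/2}K_j^{-\min\{s,\,v+1/p\}}\le Cn^{-\zeta(s)}.$$

**Step 2 (Error on one cube).** Fix a level with $K\le n/2$ cubes. Let $\varepsilon=\varepsilon(K,\lceil K/m\rceil)$, and put $a_{(m)}=0$ if $m>K$. Let $x_Q$ be the sup-norm error in the detail on $Q$.

- If $Q$ is kept, then $x_Q\le\varepsilon<a_Q$.
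- If $\|\tilde\delta_Q\|_\infty\le2\varepsilon$, then $x_Q=a_Q\le3\varepsilon$.
- Otherwise, $m$ other cubes have outputs at least as large as that of $Q$. Each of them has height at least $\|\tilde\delta_Q\|_\infty/2\ge a_Q/3$. Hence $x_Q=a_Q\le3a_{(m)}$.

In all cases $x_Q\le3\min\{a_Q,\max\{\varepsilon,a_{(m)}\}\}$. By (B.1),
$$[x]_p\le C\log n\cdot\max\Big\{\max_{i\le K}\,(i/K)^{1/p}\min\{a_{(i)},\varepsilon\},\ \max_{m\le i\le K}\,(i/K)^{1/p}a_{(i)}\Big\},\tag{B.4}$$
where an empty maximum is zero.

**Step 3 (Error on one level).** Each term in (B.4) equals $80\lambda\,zu^{1/p}$, where $(K,u,z)$ is a layer whose last coordinate may have been decreased. Such a triple still satisfies one of the conditions (5.2). By Lemma B.1 and (B.1), it also satisfies $zu^{1/q}\le K^{-s}$.

If the triple is faint or rare, apply Part 1 or Part 2 of Lemma B.3 with exponent $s$. Suppose now that it is smooth and not faint. If it comes from the first maximum in (B.4), then $z\le\varepsilon/(80\lambda)$, and (5.1) gives $z^2\le\max\{K/n,K^2/(Nm)\}$. So Part 3 applies with exponent $\sigma$. If it comes from the second maximum, then $uK\ge m$, and Part 4 applies with exponent $\sigma$. Since $\zeta$ and $\alpha$ are non-decreasing,
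$$[x]_p\le C\log^2n\,\Big(n^{-\zeta(s)}+D^{-\alpha(s)}+m^{-\sigma}+(Nm)^{-\alpha(s)}\Big).$$
Sum over the $O(\log n)$ levels. Clipping does not increase the error. ∎

### B.4 Proof of Theorem 5.1

Work on the event of Proposition 5.4. Each running probe and each stored output takes $O(\log n)$ bits, including the index of its cube. The survey runs $O(\log^2n)$ sweeps with $B$ probes at a time, so it uses $O(S\log^4n)$ bits. The extraction uses $O(m\log^2n)$ bits. Since $\hat s\ge s$, we have $S\le m\le2M(s)$, which gives the memory bound.

Apply Proposition 5.5 with $\sigma=\hat s$ and $D=NS$. As $m\ge M(\hat s)\ge S$, the error is at most $C\rho(s)\log^3n$. Off the event the error is at most $2$, which adds at most $2n^{-1/2}\le2\rho(s)$ to the risk. ∎

### B.5 Proof of Theorem 5.3

Constants in this proof may also depend on $b$, $j_0$ and $\gamma$. Work on the event of Proposition 5.4.

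**Step 1 (A rough layer at a coarse resolution).** Choose $j$ with $K_j$ of order $n^{1/(4\bar s+4)}$. By self-similarity and Lemma B.1,
$$bK_j^{-s}\le\|f-f_j\|_q\le\sum_{j'>j}[\mathbf a_{j'}]_q .$$
For a sufficiently large constant $J$, Lemma B.1 shows that the levels beyond $j+J$ contribute at most $bK_j^{-s}/2$. Hence some level with $K$ cubes, where $K$ is also of order $n^{1/(4\bar s+4)}$, has $[\mathbf a]_q\ge cK^{-s}$. By (B.1), one of its layers satisfies
$$zu^{1/q}\ge cK^{-s}/\log^2n .$$

**Step 2 (Accuracy of $\hat s$).** For this layer,
$$\frac{z^2u}{K}\ge\frac{cK^{-2s-2}}{\log^4n}\ge\frac{c\,n^{-1/2}}{\log^4n}>\frac1n.$$
The layer is therefore neither faint nor rare, and so it is smooth for $\sigma=\hat s$. This gives $K^{\hat s-s}\le C\log^2n$, and hence
$$0\le\hat s-s\le C\,\frac{\log\log n}{\log n}.$$
By the assumption on the budget, $m\gtrsim M(s)$.

**Step 3 (Risk).** By Lemma B.1, every layer is smooth for $\sigma=s$. Proposition 5.5 with $\sigma=s$ and $D=Nm$ bounds the error by $C\rho^*(s,m)\log^3n\lesssim\rho^*(s,M(s))$. The exceptional event contributes at most $2n^{-1/2}$. ∎

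## Appendix C. Proof of Theorem 5.6

**Step 1 (Upper bound).** As in §B.2, the true pair $\theta$ passes. The selected pair $\theta'$ therefore has $M(\theta')\le M(\theta)$, which gives the memory bound. Step 3 of §B.2 uses only that the selected pair passes. So every layer is faint, rare, or a member of $\Lambda(\theta')$. Every layer also belongs to $\Lambda(\theta)$. Now repeat §B.3. Since $m\ge M(\theta')$, the triples previously handled by Parts 3 and 4 of Lemma B.3 satisfy $zu^{1/p}\le H(\theta,\theta')$ by definition.

**Step 2 (Reduction for the lower bound).** The first two terms of $\rho(\theta)$ follow from Steps 1 and 3 of §A.2. Fix $\theta'$ and a triple $(K,u,z)$ in the definition of $H(\theta,\theta')$. Put $k=uK$ and $m=M(\theta')$, and note that $z\le1$. We must show that the risk on $\mathcal P(\theta)$ is at least $czu^{1/p}/\log n$.

Work on the level with $K'=2^{6d}K$ cubes, of which at least $32k$ lie in the right half. By (A.4), any sum of at most $32k$ bumps of height at most $c_0z$ on distinct cubes belongs to both classes. At every such function, $\mathrm{Mem}\le m$ with probability at least $0.9$.

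**Step 3 (The case $k\ge m$).** Apply the Varshamov–Gilbert bound to $32k$ bumps of height $c_0z$. This gives $2^{4k}\ge2^{m+3}$ functions with pairwise distances at least $czu^{1/p}$. The counting argument in Step 2 of §A.2 applies.

**Step 4 (The case $z^2\le K^2/(Nm)$).** If $K'>n$, then $zu^{1/p}\le K^{-\min\{s,v+1/p\}}\le Cn^{-\zeta(\theta)}$, and we are done. Otherwise, let $a=c_0z/\log n$, so that the bound of Lemma A.1 on this level is at most $0.01$.

Form $k$ disjoint groups of $\lfloor K'/(2k)\rfloor$ cubes in the right half. Together they contain at least half of its cubes. Draw $f$ as follows. Independently, each group is empty with probability $1/2$, and otherwise contains one bump $a\phi_Q$ at a uniformly chosen cube.

Fix a group, and compare the laws of the seed and the stopped final state given that the group is empty and given that it is occupied. By convexity, their total variation is at most
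$$2\,\mathbb E_f\Big[\operatorname*{avg}_{Q\in\text{group}}\mathrm{TV}(\mathcal L_f,\mathcal L_{f+a\phi_Q})\Big].$$
By Lemma A.1, the average of this bound over the groups is at most $0.04$.

Declare a group occupied if the estimator was not stopped and the $L_p$ norm of $\hat f$ on the group is at least $a\|\phi_Q\|_p/2$. This rule misjudges an expected fraction of at least $0.48$ of the groups. Stopping has probability at most $0.1$, so an expected fraction of at least $0.38$ is misjudged without stopping. On each such group the $L_p$ error is at least $a\|\phi_Q\|_p/2$. Since $x^{1/p}\ge x$ on $(0,1]$, the average risk is at least $cau^{1/p}$, as required. ∎
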